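# An Angle Law for Diffusion Sampling at Branch Points and Corners

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic diffusion sampler defines a map $T$ from Gaussian seeds to data. At a branch point or reentrant corner, the local model of the data is a nonconvex tangent cone, and existing regularity theory for $T$ does not apply. We determine how this cone controls the sampler in every ambient dimension. A trajectory that ends at such a point either arrives at the noise rate $\sigma^{1-o(1)}$, or arrives at rate $\sigma^{\sin^2\beta+o(1)}$, where $\beta$ is zero or one of finitely many critical angles of the cone. If the support has no tangencies, the modulus of continuity of $T$ at a seed of the second kind is exactly
$$
(\log 1/\delta)^{-\frac12\tan^2\beta+o(1)}.
$$
Every angle at which the topology of the thickened cone changes is attained by some seed. For embedded graphs and polyhedra, the smallest critical angle gives uniform bounds. On a graph with a branch point these bounds are sharp, and $T$ is neither locally Hölder nor locally in $W^{1,p}$ for any $p>1$. The exponents do not depend on the branch weights, and they persist under any bounded $C^1$ error in the normalized score.

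## 1 Introduction

The score $s_\sigma=\nabla\log(\mu*\varphi_\sigma)$ drives the probability flow ODE, which turns a Gaussian seed $\xi$ into a sample $T(\xi)$ [3]. Gaussian flow matching computes the same map, and consistency models are trained to imitate it [8]. For convex supports with suitable densities, $T$ is Lipschitz [4–6]. For supports of positive reach, almost every trajectory converges [7]. A support that branches, crosses or folds satisfies neither hypothesis.

Zhao and Ni [1] asked what a score field represents at such a point. They proved that one noise level determines the tangent cone and its weights. We ask what the field does there when it is used to generate:

> How does the tangent geometry at a singular point control the map from seeds to samples?

Two rays meeting at an angle $2\beta<\pi$ show the mechanism. The sampler moves toward the posterior mean, which on the bisector is the midpoint of the two projections. The distance to the vertex therefore decays like $\sigma^{\sin^2\beta}$, more slowly than the noise. The trajectory enters a region where the negative log-density has order $\sigma^{-2\cos^2\beta}$. Since the flow conserves mass, it stretches volume there by the reciprocal of the density. Seeds at distance $\delta$ separate when $\sigma^{-2\cos^2\beta}\approx\log(1/\delta)$. At that moment they are still about $(\log1/\delta)^{-\frac12\tan^2\beta}$ from the vertex.

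We show that this calculation is the general law. Our contributions are:

1. **Quantized landing rates.** At any point of a subanalytic support with a polynomial lower mass bound, the convergence exponent of every trajectory belongs to a finite set determined by the tangent cone.
2. **The exact modulus of continuity.** In the absence of tangencies, the same angle gives matching upper and lower bounds on the modulus of $T$. For the $C^{1,\gamma}$ junctions of [1], now in any dimension, the bounds match up to constants.
3. **A topological existence theorem.** Each change in the homology of the thickened cone forces a seed with the corresponding exponent.
4. **Uniform and averaged consequences.** On graphs we determine the worst-case exponents for the convergence rate, the Jacobian and the modulus. On polyhedra we bound them and give a criterion for equality. A branch point of a graph also raises the mean-square response to a seed perturbation from order $\delta^2$ to at least $\delta$, up to logarithms.

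All results concern the continuous-time flow. Complete proofs are in the appendices.

## 2 Critical angles and the landing law

### 2.1 The flow and the assumptions

Let $\mu$ be a probability measure on $\mathbb R^D$, $D\ge2$, whose support $S$ is compact and not a single point. Put $\sigma=e^{-t}$, and let $m_\sigma(x)=x+\sigma^2s_\sigma(x)$ be the posterior mean. We study
$$
\dot X_t=m_\sigma(X_t)+e_\sigma(X_t)-X_t,\qquad X_t/\sigma\to\xi\quad(t\to-\infty).\tag{1}
$$
The exact sampler has $e=0$. We allow any error that is jointly continuous together with its spatial gradient, vanishes for $\sigma\ge1$, and satisfies
$$
|e_\sigma|\le A\sigma,\qquad\|\nabla e_\sigma\|\le A.\tag{2}
$$
This bounds by $A$ the error of the normalized score $z\mapsto\sigma s_\sigma(\sigma z)$ and of its gradient. The constant $A$ need not be small.

A seed *lands* if $T(\xi)=\lim_{t\to\infty}X_t(\xi)$ exists and belongs to $S$. The set $U$ of landing seeds has full measure (Lemma 7). For $\xi\in U$, write
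$$
\operatorname{osc}_\xi(\delta)=\sup\{|T(\xi')-T(\xi)|:\xi'\in U,\ |\xi'-\xi|\le\delta\},\qquad L=\log(1/\delta).
$$

For a closed set $Q$, let $d_Q$ be the distance to $Q$, and let $\Gamma_Q(x)$ be the convex hull of the points of $Q$ nearest to $x$. An angle $\beta\in(0,\pi/2)$ is **critical** for a closed cone $\mathcal C$ if some unit vector $\omega$ satisfies
$$
d_{\mathcal C}(\omega)=\sin\beta,\qquad(\cos^2\beta)\,\omega\in\Gamma_{\mathcal C}(\omega).\tag{3}
$$
Thus $\omega$ is the center of an empty spherical cap of radius $\beta$ and is surrounded by the directions of $\mathcal C$ that touch the cap. We call $\sin^2\beta$ a *critical level*.

We use three assumptions. The first is in force throughout.

- **(M) Mass.** There are $c_0,k>0$ with $\mu(B(y,r))\ge c_0r^k$ for $y\in S$ and $r\le1$.
- **(T) Tangent cone at $a\in S$.** As $r\to0$, the functions $y\mapsto d_S(a+ry)/r$ converge locally uniformly to $d_{\mathcal C}$, where $\mathcal C$ is a closed cone with finitely many critical angles.
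- **(G) No tangencies.** There are $c_1,r_0\in(0,1]$ with $|x-p|\ge c_1d_S(x)$ whenever $d_S(x)\le r_0$ and $p\in\Gamma_S(x)$.

Condition (G) is the weakening of positive reach introduced in [9]. It allows corners and crossings. Under (G), $U$ is open and $T$ is continuous on $U$ (Lemma 4).

A *polyhedron* is a finite union of compact convex polytopes of any dimensions. A *graph* is a finite union of embedded regular $C^1$ arcs that meet only at endpoints, with distinct outgoing unit tangents at each common endpoint.

**Proposition 1 (Admissible supports).** *Compact subanalytic sets satisfy (T) at every point. Polyhedra and graphs satisfy (G), and satisfy (T) at every point.*

### 2.2 Landing exponents

**Idea.** Divide the squared distance to the support by the squared distance to the singular point. Away from the noise scale, this ratio is the decay rate of the trajectory. It also decreases along the flow, up to a vanishing error, and can come to rest only at zero or at a critical level.

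**Theorem 1 (Landing law).** *Assume (T) at $a$, and let $T(\xi)=a$. Exactly one of the following holds as $\sigma\to0$.*

1. *$|X_t-a|\le\sigma^{1-o(1)}$. In this case we put $\beta(\xi)=\pi/2$.*
2. *There is an angle $\beta=\beta(\xi)$, either zero or critical for $\mathcal C$, such that*
$$
|X_t-a|=\sigma^{\sin^2\beta+o(1)},\qquad\frac{d_S(X_t)}{|X_t-a|}\to\sin\beta.\tag{4}
$$

*If $0<\beta<\pi/2$, then $\log\|\nabla_\xi X_t\|=\sigma^{-2\cos^2\beta+o(1)}$. Under (G), the value $\beta=0$ does not occur.*

We call $\beta(\xi)$ the *landing angle*. The theorem requires no tangent measure, no homogeneity degree and no regularity of the density. Appendix B gives the proof.

## 3 From landing angles to the modulus of continuity

### 3.1 The pointwise law

**Idea.** Conservation of mass gives both bounds. It limits how quickly nearby trajectories can separate. It also shows that slow descent is so rare that some neighboring trajectory reaches the support by an almost shortest path. That neighbor cannot travel far enough to land near $a$.

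**Theorem 2 (Angle law).** *Assume (T) at $a$ and (G). Let $T(\xi)=a$ and $\beta=\beta(\xi)$. If $\beta<\pi/2$, then as $\delta\to0$,*
$$
\boxed{\ \operatorname{osc}_\xi(\delta)=(\log1/\delta)^{-\frac12\tan^2\beta+o(1)}.\ }\tag{5}
$$
*If $\beta=\pi/2$, then $\operatorname{osc}_\xi(\delta)=O(L^{-q})$ for every $q$. The lower bound in (5) holds without (G), including when $\beta=0$.*

Appendix C gives the proof. One consequence concerns one-step generators. Suppose that $\widehat T$ is uniformly within $\varepsilon$ of $T$ on a fixed neighborhood of a seed with $0<\beta<\pi/2$. Choosing $\delta$ with $\operatorname{osc}_\xi(\delta)\ge3\varepsilon$ gives
$$
\operatorname{Lip}(\widehat T)\ge\varepsilon/\delta=\exp\!\big(\varepsilon^{-2\cot^2\beta+o(1)}\big).
$$

### 3.2 Which angles occur

For $0<n<1$, let $O(n)=\{\omega\in\mathbb S^{D-1}:d_{\mathcal C}(\omega)^2<n\}$. Call $\beta\in(0,\pi/2)$ **essential** if the relative singular homology
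$$
H_*\big(O(\sin^2\beta+\eta),\,O(\sin^2\beta-\eta)\big)
$$
is nonzero for arbitrarily small $\eta>0$.

**Idea.** If no trajectory settles at the angle $\beta$, the sampler itself deforms the larger neighborhood into the smaller one. A change in homology prevents this.

**Theorem 3 (Essential angles are attained).** *Assume (T) at $a$ and (G). For every essential angle $\beta$ of $\mathcal C$, some seed lands at $a$ with landing angle $\beta$. In particular, essential angles are critical.*

Suppose that $\mathcal C$ is a finite union of rays whose smallest pairwise angle is $2\alpha<\pi$. A critical direction touches at least two rays, so no critical angle is below $\alpha$. Two components of $O(n)$ merge at $n=\sin^2\alpha$, so $\alpha$ is essential. Appendix D proves the theorem.

### 3.3 Exact order at a junction

**Idea.** For finitely many rays, the ratio behind Theorem 1 converges exponentially fast. Hölder continuous tangents add only integrable errors.

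**Theorem 4 (Junctions).** *Let $S$ be a graph whose arcs at the vertex $a$ are $C^{1,\gamma}$ for some $\gamma>0$. If $T(\xi)=a$ and $\beta=\beta(\xi)<\pi/2$, there is a vector $v\ne0$ such that*
$$
X_t=a+\sigma^{\sin^2\beta}(v+o(1)),\qquad\operatorname{osc}_\xi(\delta)\asymp(\log1/\delta)^{-\frac12\tan^2\beta}.
$$

The proof is in Appendix E.

## 4 From single seeds to uniform and averaged bounds

Let $S$ be a polyhedron or a graph. Let $\alpha$ be the smallest critical angle of any of its tangent cones, with $\alpha=\pi/2$ if there is none. For a graph, $2\alpha$ is the smallest angle between two arcs at a vertex.

**Idea.** A trajectory can pass near several strata before it lands. If it remained slow for too long, rescaling would produce a descent curve in a tangent cone that is slower than all critical angles allow.

**Theorem 5 (The sharpest angle controls the worst case).** *For every compact $B\subset U$,*
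$$
\sup_B|X_t-T|\le\sigma^{\sin^2\alpha-o(1)},\qquad
\sup_B\log\|\nabla X_t\|\le\sigma^{-2\cos^2\alpha-o(1)},
$$
$$
\sup_{\xi\in B}\operatorname{osc}_\xi(\delta)\le L^{-\frac12\tan^2\alpha+o(1)}.
$$
*For $\alpha=\pi/2$, the last bound means $O(L^{-q})$ for every $q$. If $\alpha<\pi/2$ is essential at some point, all three exponents are attained when $B$ contains a seed given by Theorem 3. For graphs and planar polyhedra, $\alpha<\pi/2$ is always essential.*

The seeds with $\beta<\pi/2$ form a null set, by Lemma 7. Their neighborhoods nevertheless affect averages.

**Proposition 2 (Average sensitivity).** *Let $S$ be a graph with $\alpha<\pi/2$, and let $\xi,\xi_1$ be independent standard Gaussian vectors. For every $p\ge1$,*
$$
\mathbb E\,|T(\xi+\delta\xi_1)-T(\xi)|^p\ge\delta\,L^{-\frac p2\tan^2\alpha-o(1)}.
$$
*Moreover, $T\notin W^{1,p}_{\rm loc}(U)$ for every $p>1$.*

Appendices F and G contain the proofs.

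## 5 Examples

For a planar cone, a direction satisfies (3) exactly when it bisects a gap of angle less than $\pi$. The gap closes at the corresponding level, so every critical angle is essential. For graphs and polyhedra in the plane, the finite exponents in (5) at a point $a$ are therefore exactly the numbers $\frac12\tan^2(\phi/2)$, where $\phi<\pi$ ranges over the gaps at $a$.

For $K$ orthonormal rays, (3) gives $\cos^2\beta=1/j$ with $2\le j\le K$. At this level the nerve of the caps forming $O(n)$ changes from the $(j-2)$-skeleton to the $(j-1)$-skeleton of a simplex. By the nerve theorem, each of these angles is essential.

| Singularity | Landing rate | Modulus of $T$ |
|---|---|---|
| Regular Y | $\sigma^{3/4}$ | $L^{-3/2}$ |
| Right-angle crossing or bend, or inner corner of an L-shaped region | $\sigma^{1/2}$ | $L^{-1/2}$ |
| Regular planar $q$-ray junction, $q\ge3$ | $\sigma^{\sin^2(\pi/q)}$ | $L^{-\frac12\tan^2(\pi/q)}$ |
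| $K$ orthonormal rays, each $2\le j\le K$ | $\sigma^{1-1/j}$ | $L^{-(j-1)/2}$ |

The regular $q$-ray junctions all have the same score Hessian at the vertex [1], yet their generators have different exponents.

The loss of regularity is specific to the diffusion flow. Two segments meeting at a right angle, with normalized length measure, are a Lipschitz image of the Gaussian: compose the normal distribution function with the arc-length parameterization. The diffusion map onto the same measure is not locally Hölder.

Tangencies can be worse. For the cusp $\{(v,\pm v^2):0\le v\le1\}$, Appendix H exhibits a seed with $\beta=0$ and $\operatorname{osc}_\xi(\delta)\ge c(\log\log1/\delta)^{-1/2}$.

## 6 Related work

**Scores near singular supports.** Zhao and Ni recover tangent measures [1] and second-order branch data [2] from score queries. Brosse and Dalalyan [15] expand smoothed measures in the boundary layer near corners. These analyses work at distances of order $\sigma$ from the singular point. The trajectories behind (5) leave every such layer. For an exact cone, the energy identity in Lemma 2 is the Ornstein–Uhlenbeck equation of [1], read along a trajectory.

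**Regularity and convergence of the flow.** The heat flow map was studied by Kim and Milman [4]. Mikulincer and Shenfeld [5] and Stéphanovitch [6] prove Lipschitz bounds under variants of log-concavity. For a general compact support, the bound of [5] at noise level $\sigma$ is $\exp(O(\sigma^{-2}))$. Theorem 5 identifies the exponent that a junction produces on compact sets of landing seeds. Wan et al. [7] prove almost-everywhere terminal convergence under positive reach. Alieva et al. [16] prove support recovery on manifolds, and Baptista et al. [17] analyze the flow for finite data. Optimal transport maps onto nonconvex targets can be discontinuous [18]. We know of no earlier determination of the modulus of the diffusion map at a junction or reentrant corner.

**Distance functions and gradient trajectories.** Permenter and Yuan [14] interpret sampling as descent on a smoothed squared distance. Critical points of distance functions go back to Grove and Shiohama [10], and Theorem 3 adapts the deformation argument of that theory. Our ratio plays the role of Almgren's frequency. Its closest precedent is the work of Kurdyka, Mostowski and Parusiński [11], where $f/|x|^l$ converges to one of finitely many values along gradient trajectories of an analytic function $f$. Our potential depends on time and has a nonsmooth limit. The passage from the landing rate to the modulus uses conservation of mass in addition.

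## 7 Limitations and conclusion

We do not decide whether inessential critical angles are attained. For $\beta=\pi/2$ we prove decay faster than every power of $L$, but not Hölder continuity. Without (G), we obtain only the lower bound on the modulus. Condition (2) is uniform in space and does not follow from a small training loss, since slow trajectories pass through regions of very low density. Fixed-step discretizations are not covered.

Within this scope, the angles of the tangent cone fix the convergence, conditioning and continuity exponents of the generator. These exponents are the same for every choice of weights satisfying (M) and every score error satisfying (2).

## Appendix A. Soft distance, volume and confinement

Constants $c,C>0$ may depend on $D$, $\mu$, $A$, the assumptions and a bound on the seeds. They never depend on $t$ or $\delta$. Let $P$ be the standard Gaussian measure. Define
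$$
f_\sigma(x)=-\sigma^2\log\int e^{-|x-y|^2/2\sigma^2}\,d\mu(y),
$$
and, for $t\ge0$,
$$
\rho=\sqrt{2f_\sigma}+A\sigma,\qquad W=\rho/\sigma,\qquad\ell=\sigma(1+t).
$$
The function $\ell$ decreases, and $\int_t^\infty\ell\le2\ell(t)$. Along a trajectory we write $x=X_t$, $m=m_\sigma(x)$, and $\rho(t)$ for the value of $\rho$ at $x$.

**Lemma 1 (Descent).** *The function $\psi_\sigma=\frac12|x|^2-f_\sigma$ is convex with gradient $m_\sigma$. The function $\rho$ is 1-Lipschitz in $x$, with $f_\sigma\ge\frac12d_S^2$ and $|x-m|\le\sqrt{2f_\sigma}$. If $d_S(x)\le1$ and $t\ge0$, then*
$$
f_\sigma\le\tfrac12d_S^2+C\ell^2,\qquad d_S\le\rho\le d_S+C\ell.\tag{6}
$$
*Along every trajectory, for $t\ge0$,*
$$
|\dot x|\le\rho,\qquad\dot\rho\le-|x-m|^2/\rho.\tag{7}
$$

*Proof.* Differentiation gives $\nabla\psi_\sigma=m_\sigma$ and $\nabla^2\psi_\sigma=\Sigma/\sigma^2\succeq0$, where $\Sigma$ is the posterior covariance. Hence
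$$
0\le f_\sigma(x-\nabla f_\sigma)\le f_\sigma(x)-\tfrac12|\nabla f_\sigma|^2.
$$
This proves $|x-m|\le\sqrt{2f_\sigma}$ and the Lipschitz claim. The lower bound on $f_\sigma$ is immediate. For the upper bound, restrict the integral to the ball of radius $\sigma^2$ about a nearest point and use (M).

The quantity $e^{-f_\sigma(x)}$ is the $L^{1/\sigma^2}(\mu)$ norm of $e^{-|x-\cdot|^2/2}$. It increases with $t$, so $\partial_tf_\sigma\le0$. Since $\dot x=-\nabla f_\sigma+e$,
$$
\frac d{dt}\sqrt{2f_\sigma}\le-\frac{|x-m|^2}{\sqrt{2f_\sigma}}+A\sigma.
$$
Adding $\frac d{dt}(A\sigma)=-A\sigma$ proves (7). ∎

Put $Z_t=X_t/\sigma$ and $J(t)=\log\det\nabla_\xi Z_t+|\xi|^2/2$.

**Lemma 2 (Volume).** *Each $Z_t$ is a $C^1$ diffeomorphism of $\mathbb R^D$. It pushes $P$ forward to the density whose value at $Z_t(\xi)$ is $(2\pi)^{-D/2}e^{-J(t)}$. For $0\le u\le t$,*
$$
|Z_t(\xi)-Z_t(\xi')|\ge e^{-At}|\xi-\xi'|,\qquad W(u)\le W(t)+A(t-u),\tag{8}
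$$
$$
\Big|\sqrt{2\max(J,0)}-W\Big|\le C(1+t),\tag{9}
$$
$$
(J-|\xi|^2/2)/D\le\log\|\nabla Z_t\|\le J+DAt.\tag{10}
$$

*Proof.* In the variable $\tau=1/\sigma$, equation (1) reads $dZ/d\tau=m+e$, with $Z=\xi$ at $\tau=0$. Here
$$
m=\frac{\int y\,e^{\tau Z\cdot y-\tau^2|y|^2/2}\,d\mu(y)}{\int e^{\tau Z\cdot y-\tau^2|y|^2/2}\,d\mu(y)}.
$$
The field is bounded, and is Lipschitz in $Z$ on bounded intervals of $\tau$. Its flow therefore consists of diffeomorphisms. The density formula is a change of variables.

In the variable $t$, the Jacobian of the field for $Z$ is $\Sigma/\sigma^2+\nabla e$. Its symmetric part is nonnegative for $t\le0$ and at least $-A$ afterward. This proves the first part of (8). All singular values of $\nabla Z_t$ are thus at least $e^{-At}$, which gives (10).

Let $E=f_\sigma/\sigma^2=-\log\int e^{-|Z-\tau y|^2/2}d\mu(y)$. Direct differentiation and Liouville's formula give
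$$
\dot E=\frac{\operatorname{tr}\Sigma}{\sigma^2}+\frac{\nabla f_\sigma\cdot e}{\sigma^2},\qquad
\dot J=\frac{\operatorname{tr}\Sigma}{\sigma^2}+\nabla\!\cdot e.
$$
Both quantities equal $|\xi|^2/2$ at $\tau=0$, so $J=E$ for $t\le0$. We have $|\nabla f_\sigma\cdot e|/\sigma^2\le A\sqrt{2E}$. Hence $\frac d{dt}\sqrt{2E}\ge-A$, which proves the second part of (8), since $W=\sqrt{2E}+A$. It follows that
$$
|J-E|\le DAt+At\big(\sqrt{2E(t)}+At\big).
$$
Considering the cases $\sqrt{2E}\ge1+t$ and $\sqrt{2E}<1+t$ separately gives (9). ∎

For a nonempty closed set $Q$, the function
$$
\psi_Q(x)=\tfrac12|x|^2-\tfrac12d_Q(x)^2=\sup_{b\in Q}\big(x\cdot b-\tfrac12|b|^2\big)
$$
is convex, with $\partial\psi_Q=\Gamma_Q$. The next lemma is a form of the Brøndsted–Rockafellar argument [13].

**Lemma 3 (Rounding).** *Given $x$ and $m=m_\sigma(x)$, there are $x'$ and $p'\in\Gamma_Q(x')$ with $x'+p'=x+m$. If*
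$$
f_\sigma(x)\le\tfrac12d_Q(x)^2+\varepsilon,\qquad f_\sigma(x')\ge\tfrac12d_Q(x')^2-\varepsilon,
$$
*then $|x'-x|=|p'-m|\le\sqrt{2\varepsilon}$.*

*Proof.* Let $x'$ minimize $\psi_Q(y)-m\cdot y+\frac12|y-x|^2$. The optimality condition gives $p'$. Convexity and the hypotheses give
$$
\psi_Q(x')\ge\psi_Q(x)+m\cdot(x'-x)-2\varepsilon,\qquad
\psi_Q(x)\ge\psi_Q(x')+p'\cdot(x-x').
$$
Add these and use $p'-m=x-x'$. ∎

**Lemma 4 (Confinement).** *Assume (G). If $t\ge0$ and $\rho(t)\le r_0/2$, then the seed lands and*
$$
\int_t^\infty|\dot x|\le\int_t^\infty\rho\le C\big(\rho(t)+\ell(t)\big).\tag{11}
$$
*The set $U$ is open, and $X_t\to T$ locally uniformly on $U$.*

*Proof.* By (7), $\rho\le r_0/2$ at all later times. Apply Lemma 3 with $Q=S$ and $\varepsilon=f_\sigma(x)-\frac12d_S(x)^2$. Then $|x-x'|\le\min(\rho,C\ell)$, so $d_S(x')\le r_0$. By (G) and (6),
$$
|x-m|\ge|x'-p'|-2|x-x'|\ge c_1\rho-C\ell.
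$$
Thus $\dot\rho\le-c\rho$ whenever $\rho\ge C\ell$. As $\dot\rho\le0$ always, we get $\rho\le C(-\dot\rho+\ell)$. Integration proves (11) and $\rho\to0$.

Conversely, $\rho\to0$ for every landing seed by (6). Therefore $U=\bigcup_{t\ge0}\{\rho(t)<r_0/2\}$ is open. Dini's theorem and (11) give locally uniform convergence. ∎

## Appendix B. Proof of the landing law

Assume (T), and translate so that $a=0$. A *pair* is $(\omega,p)$ with $|\omega|=1$ and $p\in\Gamma_{\mathcal C}(\omega)$. The set of pairs is compact. Every point $b$ of a cone nearest to $y$ satisfies $(y-b)\cdot b=0$, so
$$
y\cdot(y-p)=d_{\mathcal C}(y)^2\qquad\text{for all }p\in\Gamma_{\mathcal C}(y).\tag{12}
$$
For a pair, put
$$
n=d_{\mathcal C}(\omega)^2,\qquad g=p-(1-n)\omega.
$$
By (12), $g\perp\omega$. A level $n\in(0,1)$ is critical exactly when some pair at that level has $g=0$.

Define
$$
N=\frac{\rho^2}{|x|^2},\qquad
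\mathcal R_\kappa=\{(x,t):t\ge0,\ \ell/\kappa\le|x|\le\kappa\},
$$
$$
\zeta^2=\frac1{|x|^2}\Big(\ell^2+\sup_{|y|\le4|x|}\big|d_S(y)^2-d_{\mathcal C}(y)^2\big|\Big).
$$
As $\kappa\to0$, we have $\zeta\to0$ and $t\to\infty$ uniformly on $\mathcal R_\kappa$.

**Lemma 5 (Frequency inequality).** *For small $\kappa$, at each point of a trajectory in $\mathcal R_\kappa$ there is a pair such that*
$$
\frac x{|x|}=\omega+O(\zeta),\qquad N=n+O(\zeta),\qquad\frac{\dot x}{|x|}=g-n\omega+O(\zeta).
$$
*Consequently,*
$$
\frac d{dt}\log|x|=-N+O(\zeta),\qquad
\frac d{dt}\frac x{|x|}=g+O(\zeta),\qquad
\dot N\le-2|g|^2+O(\zeta).\tag{13}
$$

*Proof.* Take $x',p'$ from Lemma 3 with $Q=\mathcal C$. By (6), $|x-m|\le2|x|$ for small $\kappa$. By (12), $x'\cdot p'\ge0$, and hence $|x'|\le|x+m|\le4|x|$. Lemma 3 therefore applies with $\varepsilon=C\zeta^2|x|^2$.

Set $\omega=x'/|x'|$ and $p=p'/|x'|$. The first three claims follow from that lemma, (6) and $|e|\le A\ell$. They imply the first two parts of (13). Finally, (7) gives
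$$
\dot N\le-\frac{2|x-m|^2}{|x|^2}-2N\frac d{dt}\log|x|
=-2(|g|^2+n^2)+2n^2+O(\zeta).\qquad∎
$$

**Lemma 6 (Trapping).** *Let $n_*\in(0,1)$ be noncritical. There is $c>0$ such that the following hold for all small $\kappa$.*

1. *At points of $\mathcal R_\kappa$ with $|N-n_*|\le c$, one has $\dot N\le-c$.*
2. *A trajectory in $\mathcal R_\kappa\cap\{N<n_*\}$ remains in that set as long as $|x|\le\kappa$. During this time, $\frac d{dt}\log(|x|/\ell)\ge(1-n_*)/2$.*

*Proof.* By compactness, $|g|$ is bounded below on pairs with $n$ close to $n_*$. Part 1 follows from (13). Also,
$$
\frac d{dt}\log\frac{|x|}\ell=1-N-\frac1{1+t}+O(\zeta).\tag{14}
$$
This gives the growth rate and prevents exit through $|x|=\ell/\kappa$. Part 1 prevents exit through $N=n_*$. ∎

*Proof of Theorem 1.* Let $R=|x|/\ell$. If $\limsup t^{-1}\log R\le0$, the first alternative holds.

Otherwise, choose $\eta\in(0,1/4)$ so that $\log R-4\eta t$ is unbounded above. At the first times when this function reaches the levels $1,2,\dots$, we have $R\to\infty$ and $\frac d{dt}\log R\ge4\eta$. Since $x\to0$, equation (14) gives $N\le1-3\eta$ at all sufficiently late such times.

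Apply Lemma 6 with a noncritical $n_*\in(1-3\eta,1)$. From some time on, $N<n_*$ and $R$ grows exponentially. The trajectory therefore lies eventually in every $\mathcal R_\kappa$.

By part 1 of Lemma 6, $N$ eventually cannot cross any given noncritical level upward. Such levels are dense, so $N$ converges. The same statement shows that the limit is not a noncritical level in $(0,1)$. Write the limit as $\sin^2\beta$. Integrating the first part of (13) and using (6) proves (4).

If $\beta>0$, then $W=\sigma^{-\cos^2\beta+o(1)}$. The Jacobian estimate follows from (9), (10) and $\nabla X_t=\sigma\nabla Z_t$. Under (G), (11) gives $|x|\le C(\rho+\ell)$. As $R\to\infty$, this bounds $N$ away from zero. ∎

## Appendix C. Proof of the angle law

**Lemma 7 (Slow descent is rare).** *Fix $M$. For every $H\ge0$, all seeds in $B(0,M)$ outside a set of $P$-measure less than $e^{-H}$ land and satisfy*
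$$
|T-X_t|\le\sigma\sqrt{2H}+C\ell\qquad\text{for all }t\ge0.
$$
*The constant $C$ does not depend on $H$.*

*Proof.* For $|\xi|\le M$ and an integer $j\ge0$, the equation for $Z$ gives $|Z_j|\le Ce^j$. The density formula in Lemma 2 then yields
$$
P\{|\xi|\le M,\ J(j)>h\}\le Ce^{Dj-h}.
$$
Take $h=H+(D+1)j+C'$, with $C'$ so large that these probabilities sum to less than $e^{-H}$. Every remaining seed has $W(j)\le\sqrt{2H}+C(1+j)$ by (9). By (8), the same bound holds at all real times, with a larger $C$. Thus $\rho\le\sigma\sqrt{2H}+C\ell$. Integrate $|\dot x|\le\rho$ and use $d_S\le\rho$. ∎

**Lemma 8 (A neighbor lands directly).** *For every seed $\xi$, every $t\ge0$ and every $\delta\in(0,1)$, there is $\xi'\in U$ with $|\xi'-\xi|\le\delta$ and*
$$
|T(\xi')-X_t(\xi)|\le\rho(t)+C(\ell+\sigma\sqrt L).
$$

*Proof.* Let $G$ be the preimage under $Z_t$ of the ball of radius $\delta e^{-At}$ about $Z_t(\xi)$. By (8), $G\subset B(\xi,\delta)$. Let $W$ denote the value at $\xi$. The quantity $\rho/\sigma$ is 1-Lipschitz in $Z$, so (9) gives $2J\le(W+C(1+t))^2$ throughout $G$. Hence $P(G)\ge e^{-H}$ for some $H\ge0$ with
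$$
\sqrt{2H}\le W+C(1+t+\sqrt L).
$$
Thus $G$ contains a seed $\xi'$ to which the estimate of Lemma 7 applies. Since $|X_t(\xi')-X_t(\xi)|\le\sigma$, the claim follows. ∎

The coefficient one in front of $\rho(t)$ is what makes this lemma useful. If $T(\xi)=a$, it gives
$$
\operatorname{osc}_\xi(\delta)\ge|X_t-a|-\rho(t)-C(\ell+\sigma\sqrt L)\qquad\text{for all }t\ge0.\tag{15}
$$

**Lemma 9 (Neighbors do not separate early).** *Assume (G). There is $C_*$ such that, for $t\ge0$, if $W(t)^2+C_*(1+t)^2\le L$ and $\rho(t)+\sigma\le r_0/2$, then*
$$
\operatorname{osc}_\xi(\delta)\le C(\rho(t)+\ell(t)).\tag{16}
$$

*Proof.* Consider the seeds mapped by $Z_t$ into the unit ball about $Z_t(\xi)$. By (9) and (10), they satisfy
$$
\log\|\nabla Z_t\|\le W(t)^2+C(1+t)^2.
$$
For large $C_*$ this is less than $L$. The image of a segment of length at most $\delta$ starting at $\xi$ therefore cannot leave that ball. Hence $|X_t(\xi')-X_t(\xi)|\le\sigma$ whenever $|\xi'-\xi|\le\delta$. The value of $\rho$ at $\xi'$ is at most $\rho(t)+\sigma$. Apply (11) to both trajectories. ∎

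*Proof of Theorem 2.* Suppose $\beta<\pi/2$, and put $\lambda=\sin^2\beta$. We use $\sigma=L^{-q}$ with $q>0$, so that $t=q\log L$.

Since $\rho/|X_t-a|\to\sin\beta<1$, we have $|X_t-a|-\rho=L^{-q\lambda+o(1)}$. If $q>1/(2(1-\lambda))$, this dominates the error term in (15), which is $O(L^{1/2-q})$. Hence $\operatorname{osc}_\xi(\delta)\ge L^{-q\lambda-o(1)}$. This step does not use (G).

If $q<1/(2(1-\lambda))$, then $W^2\le L^{2q(1-\lambda)+o(1)}=o(L)$. Lemma 9 gives $\operatorname{osc}_\xi(\delta)\le L^{-q\lambda+o(1)}$.

Let $q$ tend to $1/(2(1-\lambda))$ from each side. Since $\lambda/(2(1-\lambda))=\frac12\tan^2\beta$, this proves (5).

If $\beta=\pi/2$, then $\rho\le\sigma^{1-o(1)}$ by (6). Lemma 9 applies for every $q$ and gives $\operatorname{osc}_\xi(\delta)\le L^{-q+o(1)}$. ∎

## Appendix D. Essential angles are attained

*Proof of Theorem 3.* Take $a=0$ and $n_0=\sin^2\beta$. Choose $\eta$ so that the relative homology is nonzero, $[n_0-\eta,n_0+\eta]\subset(0,1)$, and this interval contains no critical level except possibly $n_0$.

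Represent a nonzero class by a chain supported in a compact set $Y\subset O(n_0+\eta)$, with boundary supported in a compact set $Y'\subset Y\cap O(n_0-\eta)$. Choose levels
$$
0<n_-<n_0-\eta<n_0<n_+<n_0+\eta
$$
such that $d_{\mathcal C}^2<n_-$ on $Y'$, $d_{\mathcal C}^2<n_+$ on $Y$, and $[n_-,n_+]$ contains no critical level except possibly $n_0$.

Take $\kappa$ so small that Lemma 6 holds at both $n_\pm$. By Lemma 5, we may also require that $|N-d_{\mathcal C}(x/|x|)^2|$ on $\mathcal R_\kappa$ is smaller than each margin in the preceding strict inequalities.

Start trajectories from the points $r\omega$, $\omega\in Y$, at a time $t_0$ with $\ell(t_0)<\kappa r$. Each comes from a seed, by Lemma 2. If $r$ is small, Lemma 4 shows that they all land and remain in $|x|\le Cr<\kappa$. By Lemma 6, they remain in $\mathcal R_\kappa\cap\{N<n_+\}$. Once one of them has $N<n_-$, it keeps that property. Those starting from $rY'$ have it from the outset.

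Suppose that none of them lands at $0$ with angle $\beta$. A trajectory landing elsewhere has $N\to0$. A trajectory landing at $0$ has exponentially growing $|x|/\ell$, so the second alternative of Theorem 1 applies. Its limit of $N$ is then zero or a critical level in $(0,n_+]\setminus\{n_0\}$, and is therefore below $n_-$.

Thus each trajectory eventually has $N<n_-$. By continuity and compactness of $Y$, they all do so at one time $t_1$. The map $(\omega,t)\mapsto x/|x|$, for $t_0\le t\le t_1$, is a homotopy of maps of pairs
$$
(Y,Y')\to\big(O(n_0+\eta),O(n_0-\eta)\big).
$$
It starts at the inclusion and ends at a map with image in $O(n_0-\eta)$. The chosen class is therefore zero, a contradiction. ∎

## Appendix E. Exact order at a junction

*Proof of Theorem 4.* Take $a=0$, let $\theta_1,\dots,\theta_K$ be the tangent directions, and put $\lambda=\sin^2\beta$. By Proposition 1 and Theorem 1, $0<\lambda<1$. The regularity of the arcs gives $|d_S(y)-d_{\mathcal C}(y)|\le C|y|^{1+\gamma}$ near $0$. Together with (4), this gives $\zeta\le Ce^{-ct}$.

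Consider a pair at a level $n<1$. Let $I$ be the set of indices with $\theta_i\cdot\omega=\sqrt{1-n}$. Then $p=\sqrt{1-n}\,\bar\theta$ for some $\bar\theta\in\operatorname{conv}\{\theta_i:i\in I\}$, and
$$
|g|^2=(1-n)\big(|\bar\theta|^2-(1-n)\big).
$$
Let $h_I$ be the squared distance from $0$ to this convex hull. Every point of the hull has inner product $\sqrt{1-n}$ with $\omega$, so $h_I\ge1-n$. There are finitely many values $h_I$. For $n$ close to $\lambda$, the inequality $h_I\ge1-n$ therefore forces $h_I\ge1-\lambda$. Hence $|g|^2\ge(1-n)\max(n-\lambda,0)$.

By (13), for large $t$,
$$
\dot N\le-c\max(N-\lambda,0)+Ce^{-ct}.
$$
Gronwall's inequality gives $N-\lambda\le Ce^{-c't}$. Integrating $\dot N\le Ce^{-ct}$ from $t$ to $\infty$ gives $\lambda-N\le Ce^{-ct}$. The first part of (13) now shows that $\log|x|+\lambda t$ has a finite limit.

The other two parts of (13) give
$$
\Big|\frac d{dt}\frac x{|x|}\Big|^2\le-\dot N+Ce^{-ct}.
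$$
The integral of the right side over $[t,t+1]$ is exponentially small. By Cauchy–Schwarz, $x/|x|$ has finite length and converges. This proves the expansion of $X_t$.

Finally, take $\sigma=(bL)^{-1/(2(1-\lambda))}$ for a constant $b>0$. For large $b$, (15) gives
$$
\operatorname{osc}_\xi(\delta)\ge\sigma^\lambda(c-Cb^{-1/2})\ge c'L^{-\lambda/(2(1-\lambda))}.
$$
For small $b$, we have $W^2\le CbL\le L/2$, and (16) gives the matching upper bound. ∎

## Appendix F. Admissible supports and uniform bounds

A *blow-up* of $S$ is a limit $Q$ of sets $(S-c_j)/r_j$, where $c_j\in S$, $r_j\to0$, and the distance functions converge locally uniformly.

**Lemma 10 (Blow-ups).** *Let $S$ be a polyhedron or a graph. Every such sequence has a convergent subsequence whose limit is a line or a translate of a tangent cone of $S$. Near each of its points, this limit coincides with a line or a translate of a tangent cone of $S$.*

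*Proof.* For a polyhedron, consider the finitely many affine functions $h$ that define its polytopes. Pass to a subsequence on which $c_j$ converges and each $h(c_j)/r_j$ converges in $[-\infty,\infty]$.

The functions with a finite limit all vanish at $\lim c_j$. Their common zero set is thus a nonempty affine space. The projection $a_j$ of $c_j$ onto it satisfies $|a_j-c_j|=O(r_j)$. On $B(a_j,Mr_j)$, for fixed $M$ and large $j$, every other $h$ has a constant sign independent of $j$. Therefore $S$ coincides there with $a_j+\mathcal C$, where $\mathcal C$ is the tangent cone at $a_j$ and does not depend on $j$. Pass to a subsequence on which $(a_j-c_j)/r_j$ converges. The local cone of $\mathcal C$ at a point $y$ is the tangent cone of $S$ at $a_j+\varepsilon y$ for small $\varepsilon$, which proves the last claim.

For a graph, if $c_j$ is within $O(r_j)$ of a vertex along a subsequence, the limit is a translated tangent cone at that vertex. Otherwise, distinctness of the tangents shows that only one arc remains at bounded rescaled distance. That arc converges to a line. A finite union of rays is locally a line away from its vertex. ∎

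*Proof of Proposition 1.* Let $S$ be compact and subanalytic. For each $y$, the bounded function $r\mapsto d_S(a+ry)/r$ is definable in the o-minimal structure of globally subanalytic sets. It has a limit as $r\to0$ by the monotonicity theorem [19]. These functions are 1-Lipschitz in $y$, so the convergence is locally uniform. The limit is the distance function of a closed definable cone $\mathcal C$.

A definable lower semicontinuous function has finitely many Clarke critical values [12]. Apply this to $d_{\mathcal C}(y)^2/\max(|y|^2,1/4)$. Its Clarke subdifferential at a unit vector $\omega$ consists of the vectors $-2g$ associated with the pairs $(\omega,p)$. Hence there are finitely many critical levels. This also covers polyhedra and the tangent cones of graphs.

Suppose that (G) fails for a polyhedron or graph. There are then $x_j$ and $p_j\in\Gamma_S(x_j)$ with $r_j=d_S(x_j)\to0$ and $|x_j-p_j|/r_j\to0$. Blow up at scale $r_j$ about a point nearest to $x_j$. In the limit we obtain $y$ with $d_Q(y)=1$ and $y\in\Gamma_Q(y)$. Since $Q$ is a translated cone, this contradicts (12). ∎

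*Proof of Theorem 5.* Fix $\lambda\in(0,\sin^2\alpha)$. We claim that there are $\kappa,u_0$ such that, along every trajectory and for $t\ge0$,
$$
\ell(t)/\kappa\le\rho(t)\le\kappa\quad\Longrightarrow\quad
\rho(t+u)\le e^{-\lambda u}\rho(t)\ \text{ for some }u\in[1,u_0].\tag{17}
$$

Suppose not. There are trajectories $x_j$ and times $t_j$ such that $r_j=\rho_j(t_j)\to0$, $\ell(t_j)/r_j\to0$, and $\rho_j(t_j+u)>e^{-\lambda u}r_j$ for $1\le u\le j$. Let $c_j\in S$ be nearest to $x_j(t_j)$. The curves
$$
y_j(u)=\big(x_j(t_j+u)-c_j\big)/r_j
$$
are 1-Lipschitz and start in the unit ball. Along a subsequence, $y_j\to y$ locally uniformly and $(S-c_j)/r_j\to Q$. By (6), (7) and (11),
$$
d_Q(y(u))\ge e^{-\lambda u}\ \ (u\ge1),\qquad
|\dot y|\le d_Q(y),\qquad
\int_u^\infty d_Q(y)\le Cd_Q(y(u)).\tag{18}
$$

The convex functions $w\mapsto\frac12|w|^2-r_j^{-2}f_\sigma(c_j+r_jw)$, with $\sigma=e^{-t_j-u}$, converge to $\psi_Q$ locally uniformly in $w$ and uniformly in $u\ge0$. Their gradients at $y_j$ are $y_j+\dot y_j+o(1)$. Integrate the subgradient inequality over time intervals and use weak convergence of $\dot y_j$. This gives $y+\dot y\in\Gamma_Q(y)$ almost everywhere. Using the subgradient inequality on both sides of a time of differentiability then gives
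$$
\frac d{du}\tfrac12d_Q(y)^2=-|\dot y|^2.
$$

By (18), $y$ converges to some $b\in Q$, and $|y-b|\le Cd_Q(y)$. Near $b$, the set $Q$ is a cone with no critical angle below $\alpha$, by Lemma 10. Put $N=d_Q(y)^2/|y-b|^2$. For almost every large $u$, the computation in Lemma 5 holds with no error:
$$
\frac d{du}\log|y-b|=-N,\qquad\dot N=-2|g|^2.
$$
Thus $N$ decreases to a positive limit, and $g\to0$ along some sequence of times. By compactness of the set of pairs, the limit is a critical level or equals $1$. Hence $N\ge\sin^2\alpha$ for large $u$, and $d_Q(y)\le|y-b|\le Ce^{-u\sin^2\alpha}$. This contradicts (18) and proves (17).

For compact $B\subset U$, there is a common time after which $\rho\le\kappa$. From that time on, consider $V(t)=e^{\lambda t}\rho(t)$. If $\rho\ge\ell/\kappa$, advance by the step in (17), after which $V$ is no larger. Otherwise $V\le\sup_te^{\lambda t}\ell/\kappa<\infty$, and we advance by one unit. Since $\rho$ decreases, $V$ grows by at most a factor $e^{\lambda u_0}$ within any step. Therefore
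$$
\sup_B\rho(t)\le C_\lambda\sigma^\lambda.
$$
The convergence bound follows from (11), and the Jacobian bound from (9) and (10). The modulus bound follows from (16) with $\sigma=(bL)^{-1/(2(1-\lambda))}$ and small $b$. Let $\lambda\uparrow\sin^2\alpha$.

Attainment follows from Theorems 1–3. Sections 3.2 and 5 show that $\alpha$ is essential for graphs and planar polyhedra. ∎

## Appendix G. Average sensitivity

*Proof of Proposition 2.* Let two arcs meet at $0$ with tangents $\theta_1,\theta_2$ at angle $2\alpha$. Fix $\lambda\in(\sin^2\alpha,1)$ and a noncritical level $n_*\in(\sin^2\alpha,\lambda)$.

The segment $[r\theta_1,r\theta_2]$ avoids $0$, and each of its directions is within angle $\alpha$ of $\theta_1$ or $\theta_2$. Thicken it by $\eta r$ in every direction to a rectangular box $\mathcal B$. Choose in turn $\kappa$, $\eta$ and $r$ small, and then $t_0$ large. Start trajectories from $\mathcal B$ at time $t_0$. Lemmas 4–6 give three facts.

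- They all land in a neighborhood of $0$ in which $S$ consists only of the arcs issuing from $0$.
- They remain in $\mathcal R_\kappa\cap\{N<n_*\}$. By (13), $|X_t|\ge c\sigma^\lambda$ uniformly for $t\ge t_0$.
- Those starting within $C\eta r$ of $r\theta_i$ land on arc $i$, because their initial $\rho+\ell$ is $O(\eta r)$.

Write $\widetilde T=T\circ X_{t_0}^{-1}$. Apply Lemma 7 with $H=DL+C'$ and $\sigma=(bL)^{-1/(2(1-\lambda))}$, where $C'$ and $b$ are large constants. Outside a subset of $\mathcal B$ of Lebesgue measure at most $\delta^D/2$, we obtain
$$
|\widetilde T|\ge\varepsilon:=cL^{-\lambda/(2(1-\lambda))}.
$$

Pack $\mathcal B$ with rows of cubes of side $\delta$, parallel to the segment. There are at least $c\delta^{1-D}$ rows. Choose an independent uniform point in each cube of a row. With probability at least $1/2$, none of these points lies in the exceptional set.

The first point lands on arc 1 and the last on arc 2. So two consecutive points land on different arcs. On the event just described, their landing points are at least $c\varepsilon$ apart, since the tangents are distinct. Taking expectations and summing over rows gives
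$$
\delta^{-D}\iint_{\substack{x,x'\in\mathcal B\\|x-x'|\le C\delta}}
|\widetilde T(x)-\widetilde T(x')|^p\,dx\,dx'\ge c\,\delta\,\varepsilon^p.\tag{19}
$$

The map $X_{t_0}^{-1}$ is a fixed diffeomorphism. Hence (19) also holds for $T$ on the compact set $X_{t_0}^{-1}(\mathcal B)\subset U$, with other constants. The joint density of $(\xi,\xi+\delta\xi_1)$ is at least $c\delta^{-D}$ on that domain of integration. Letting $\lambda\downarrow\sin^2\alpha$ proves the moment bound.

If $T\in W^{1,p}_{\rm loc}(U)$, the left side of (19) is $O(\delta^p)$. This is impossible for $p>1$. ∎

## Appendix H. A tangency delimiting the angle law

Let $S=\{(v,\pm v^2):0\le v\le1\}$ with normalized length measure, and let $e=0$. By symmetry, the horizontal axis is invariant under the flow. Put
$$
F(u)=f_\sigma(u,0),\qquad G(u)=\tfrac12d_S(u,0)^2.
$$
For small $u>0$, the nearest points have parameter $v$ with $u=v+2v^3$. Hence $G'(u)=2u^3+O(u^5)$, and $G''$ is bounded.

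We have $F''\le1$ and $0\le F-G\le C\ell^2$. Taylor expansion at $u\pm\ell$ therefore gives $|F'-G'|\le C_1\ell$ for small $u>\ell$, with some $C_1\ge1$.

Start from a small $u>0$ at a time $t\ge1$ so late that $u^3>2C_1\ell$. While this inequality holds,
$$
-3u^3\le\dot u\le-u^3,\qquad\frac d{dt}\log\frac{u^3}\ell\ge\frac12-9u^2>0.
$$
The inequality thus persists, and $u\asymp t^{-1/2}$. The seed lands at the tip with $\beta=0$, and $\rho\le u^2+C\ell$. Taking $t=\log L$ in (15) gives
$$
\operatorname{osc}_\xi(\delta)\ge c\,(\log\log1/\delta)^{-1/2}.
$$
Without (G), therefore, the modulus at a landing seed can be worse than every negative power of $\log(1/\delta)$.
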